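# Upper and Lower Error Bounds for Hop-Count Localization in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how accurately a sensor can be located from its hop counts to $k$ random beacons in a field of side $D$ with radio range $r$. Tran and Nguyen bounded the expected error of their Support Vector Machine (SVM) method in terms of a classification error that is not estimated from the network parameters. We change the SVM and bound the error by these parameters alone. We assume uniformly random nodes, at least logarithmic degree and beacon count, and sufficiently small $r/D$ and radio irregularity $\sigma$. First, the bound holds at every position, including the border and the edges of unknown, suitably rounded holes. Second, in sufficiently dense disk networks the expected error is $O(r/k)$, which is optimal; the earlier analysis can give at best order $(D/k)\ln k$. Third, when irregularity outweighs the effect of finite density, the optimal worst-case expected error has order $r/k+(\sigma^2rD^2/k)^{1/3}+\sigma D/\sqrt k+\sigma r$. Finally, for exact disks and a stated range of $k$, our bound is also optimal at finite density if a small fraction of extra relays may be present.**

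***Index Terms*— Sensor networks, range-free localization, hop counts, SVM, minimax error**

## I. Introduction

A sensor without positioning or ranging hardware can still count the hops that separate it from the beacons, the nodes whose positions are known. This costs one broadcast per beacon, and no node has to learn the whole network. It is therefore useful to know how much accuracy these few integers contain. Throughout, $N$ is the number of randomly placed nodes, and $\Delta=Nr^2/D^2$ is the average degree up to a constant factor.

Tran and Nguyen [1] proposed LSVM, which trains SVM classifiers on hop counts and finds each coordinate by binary search. Their main result [1, Theorem 3.2] bounds the expected location error in terms of the worst classification error $\epsilon$. It treats the classification steps as independent. It also leaves open how $\epsilon$ depends on the range, the density and the shape of the field. Borders and holes are studied by simulation.

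Other methods turn hop counts into distances and apply least squares [2], [3]. The best guarantee we know for a method that uses only hop counts to beacons is that of Karbasi and Oh [4] for HOP-TERRAIN. In a square with disk links it is $O(r+D\sqrt{\ln N/\Delta})$, which never falls below the radio range. Nath et al. [5] also analyze the relation between hops and distance. Dani et al. [6] obtain errors below $r$ without beacons, but they use the entire adjacency matrix. Lower bounds are known for related tasks, namely identifying a vertex by distance probes [7] and localization by arrangements of beacon tests [8].

We seek a guarantee with three properties: (P1) it involves only the network parameters, (P2) it holds at borders, next to unknown holes and with irregular links, and (P3) no other use of the hop counts can improve its order. We propose LiSVM (lifted SVM), in which each sensor trains one linear SVM in three dimensions and reads its position from the slope of the separating plane. Under the assumptions of Section III-A, Theorem 3.4 gives (P1) and (P2). Theorem 3.8 gives (P3) in three explicit parameter regimes.

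Several ingredients come from earlier work. Localization by convex constraints goes back to Doherty et al. [9]. The polyhedron behind our SVM is the one that Calafiore [10] studies, without error rates, for interval range measurements. The $1/k$ decay of estimates that satisfy all quantization constraints is known from consistent reconstruction [11]–[13]. Lemma 3.2 adapts the greedy routing argument of [6] (see also [14]), and our test for holes uses the $\alpha$-hull [15]. Our contribution is the error rate for hop counts and the matching lower bounds. The cube-root lower bound rests on a construction that makes the broadcasts from two different positions merge exactly.

Section II recalls SVM classification and the LSVM bound. Section III presents LiSVM and proves the upper and lower bounds. Section IV compares them with earlier guarantees, and Section V concludes.

## II. SVM Classification and the LSVM Bound

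Suppose that finitely many positive and negative points in $\mathbb R^3$ can be strictly separated by a plane. The hard-margin linear SVM [16] returns the separating plane farthest from the points. We use only the fact that it separates them, so a linear program in three variables would serve equally well.

LSVM instead uses $2^m-1$ kernel classifiers per coordinate, each deciding on which side of a line the sensor lies. For a uniform field, [1, Theorem 3.2] bounds its expected error by

$$E^u=\sqrt2D\left(\frac1{2^m}+\frac78-\frac{(1-\epsilon)^m}{2^{m+1}}-\frac{(2-\epsilon)^m}{2^m}+\frac{(4-3\epsilon)^m}{2^{2m+3}}\right).\tag{1}$$

The accompanying bound on $\epsilon$ [1, Theorem 3.3] depends on the margins found in training. At a fixed confidence level it is never smaller than order $1/k$.

## III. LiSVM: Localization based on a Lifted SVM

### A. Network model

The field is a closed set $\Omega\subseteq[0,D]^2$. For a fixed $\omega\in(0,1/2]$ and $R=\omega D$, we assume the following.

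- (F1) The complement of $\Omega$ is a union of open disks of radius $R$.
- (F2) Every point of $\Omega$ is the apex of a circular sector in $\Omega$ with radius $R$ and half-angle $\omega$.

The square qualifies with $\omega=1/2$. For a suitable $\omega$, so does a square with finitely many round holes that touch neither each other nor the border.

The sensor $S$ is at an arbitrary point $x\in\Omega$. There are $N$ other nodes, independent and uniform in $\Omega$, and the first $k\le N$ are beacons. We also allow any finite set of *extra* non-beacon nodes in $\Omega$.

Links follow the quasi unit disk model [17] with irregularity $\sigma\ge0$. Nodes more than $r$ apart are not linked. Nodes at most $(1-\sigma)r$ apart are linked if the segment between them lies in $\Omega$. All other pairs are arbitrary. Such a link pattern is *admissible*. The links and the extra nodes may depend on all the random positions.

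In the *standard model*, $\Omega$ is the square, $\sigma=0$ and there are no extra nodes. This is the setting of (1).

A *hop-count method* is any rule, possibly randomized, that estimates $x$ from the beacon positions and the hop counts among $S$ and the beacons. It may use $D,r,\sigma,N,\omega$, but it is not given the holes. HOP-TERRAIN and LSVM without its optional mass-spring step are examples.

We write
$$\nu=\Delta^{-2/3},\qquad s=\sigma+\nu,\qquad \mu=kr^2/D^2,\qquad\lambda=\ln N,$$
$$\Psi=\frac rk+\left(\frac{s^2rD^2}{k}\right)^{1/3}+\frac{sD}{\sqrt k}+sr=r\left(\frac1k+\frac{s^{2/3}}{\mu^{1/3}}+\frac{s}{\mu^{1/2}}+s\right).\tag{2}$$

The letters $c,C$ denote positive constants that depend only on $\omega$. For a sufficiently small $c_0=c_0(\omega)$, chosen after these constants, we assume
$$r\le c_0D,\qquad\sigma\le c_0,\qquad\Delta\ge c_0^{-1}\ln N,\qquad k\ge c_0^{-1}\ln(D/r).\tag{3}$$
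In particular, $N\ge(D/r)^2$ is large. We denote the closed disk with center $y$ and radius $t$ by $B(y,t)$.

### B. SVM model

Fix $\theta=\omega/32$, $\alpha=\omega/16$ and $\beta=\alpha^2/24$. For a beacon at $b$, let $d=|x-b|$ and let $h$ be its hop count from $S$. We always have $d\le hr$.

For a bound in the other direction, define $g(t)=11\nu\,t^{1/3}(t+\lambda)^{2/3}$ and
$$\Lambda_j=\big(\sigma j+g(j-1)\big)r,\qquad\ell_j=jr-\Lambda_j\quad(j\ge1),\qquad\ell_0=0.$$
We will show that $j$ hops cover distance $\ell_j$ when no hole is in the way. The function $g$ is increasing and concave, with $g(0)=0$. By (3), $\sigma+g(1)\le\beta/2$. Hence
$$(1-\beta/2)r\le\ell_{j+1}-\ell_j\le r,\qquad\Lambda_j\le11(sj+\nu\lambda)r,\qquad\Lambda_j\le2\Lambda_J\ \text{ for }j<2J.\tag{4}$$

Beacons hidden behind holes must be discarded. Let $\kappa(b)$ be the distance from $b$ to the union of all open disks of radius $R$ that contain no beacon. By (F1), $B(b,\kappa(b))\subseteq\Omega$. Put
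$$T(b)=\min\{\kappa(b)/\theta,\ \theta R/4\}.$$
The sensor *trusts* $b$ if $hr\le T(b)$.

Each trusted beacon supplies two training points in $\mathbb R^3$:
$$\big(b,\ (hr)^2-|b|^2\big)\ \text{(positive)},\qquad\big(b,\ \ell_{h-1}^2-|b|^2\big)\ \text{(negative)}.\tag{5}$$
The affine function $y\mapsto|x|^2-2\langle x,y\rangle$ equals $d^2-|b|^2$ at $b$. Its graph therefore separates the two points whenever $\ell_{h-1}<d<hr$.

### C. Algorithms and Protocols

*Algorithm 3.1 (Localization):* Estimate the position of $S$.

1. Form the points (5) for all trusted beacons.
2. IF there are none, or they are not strictly separable, RETURN the center of the square.
3. Train a hard-margin linear SVM. Write its plane as the graph of $y\mapsto z_0-2\langle z,y\rangle$.
4. RETURN the point $\hat x$ of $[0,D]^2$ nearest to $z$.

The plane in Step 3 is a graph because it strictly separates two points on a vertical line. The protocol has three phases.

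*1) Preparation Phase:* One beacon collects the beacon positions and computes every $T(b)$. This takes polynomial time, since $\kappa(b)+R$ is the distance from $b$ to the complement of the union of the open $R$-disks centered at the beacons.

*2) Advertisement Phase:* Each beacon floods its position, its value $T(b)$ and a hop counter. As in LSVM, this takes $k$ broadcasts.

*3) Localization Phase:* Each sensor runs Algorithm 3.1 on at most $2k$ points. Hop counts between beacons are not needed.

### D. Error Analysis

The rate comes from a trade-off. About $\mu J^2$ beacons lie within $J$ hops, and together they resolve distances of order $r/(\mu J^2)$. Each of their constraints is loose by about $sJr$. The SVM obeys the constraints at all scales at once, so it benefits from the best $J$.

Call a beacon *visible* if the convex hull $K(b)$ of $x$ and $B(b,\theta d/2)$ lies in $\Omega$.

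*Lemma 3.1 (Visibility):* If $d\le T(b)$, then $b$ is visible. In particular, trusted beacons are visible.

*Proof:* Let $y\in B(b,\theta d/2)$. Since $\theta d\le\kappa(b)$, we have $B(y,\theta d/2)\subseteq\Omega$. Suppose that the segment $xy$ leaves $\Omega$. By (F1), it meets an open disk of radius $R$ that is disjoint from $\Omega$. Let $q$ be its center. Then $|y-q|\ge R+\theta d/2$.

Neither endpoint is in this disk, so the point of the segment nearest to $q$ is the foot of a perpendicular. Thus $|y-q|^2<R^2+|x-y|^2\le R^2+4d^2$. The two inequalities give $d>\theta R/4$, a contradiction. ■

*Lemma 3.2 (Hop Counts):* There is an event $G$, determined by the random positions, with $P(G)\ge1-N^{-2}$, on which every visible beacon satisfies $\ell_{h-1}<d<hr$.

*Proof:* Almost surely no $d$ is a multiple of $r$, which gives $d<hr$. Condition on the position of one beacon $b$, and suppose that it is visible. Let $j$ be the least integer with $d\le\ell_j$. It suffices to find a path of at most $j$ compulsory links. If $j=1$, the direct link is compulsory, so let $j\ge2$.

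Use $(1-\sigma)r$ as the unit of length, with $x=(0,0)$ and $b=(d,0)$. Then $K(b)$ contains all points $(t,w)$ with $0\le t\le d$ and $|w|\le\theta t/2$. For $v=(t,w)$, put $v^\pm=t\pm2w^2$.

Two nodes $v=(t,w)$ and $v'=(t',w')$ in $K(b)$ are linked if $t\le t'$ and $v'^+-v^-\le1$. Indeed, $q=2w^2+2w'^2$ satisfies $0\le t'-t\le1-q$, so $|v-v'|^2\le(1-q)^2+q\le1$.

Start from $v_0=x$. At step $i$, put $m_i=v_{i-1}^-+1$. If $m_i\ge d$, stop. Otherwise increase $\tau$ from $0$ until the lens
$$\{v:\ m_i-\tau\le v^-,\ v^+\le m_i\},$$
which has area $\frac23\tau^{3/2}$, contains a random node. Call this node $v_i$ and this value $\tau_i$. Declare failure if $\tau$ reaches $\tau_0=\theta^2/4$ first.

In the absence of failure, $m_{i+1}=m_i+1-\tau_i$, so the lenses are disjoint and ordered from left to right. They lie in $K(b)$, because their points satisfy $1/2\le t\le d$ and $|w|\le\theta/4$. Hence consecutive nodes are linked, and the last one is linked to $b$.

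There are at most $4D/r\le N/4$ steps. Given the past, at least $N/2$ nodes remain, independent and uniform on the unexplored part of $\Omega$. Thus, for $\tau\le\tau_0$,
$$P(\tau_i>\tau\mid\text{past})\le\exp(-\Delta\tau^{3/2}/4).$$
By (3), failure has probability at most $N^{-4}$.

Let $\xi_i=\Delta\min(\tau_i,\tau_0)^{3/2}/4$, with $\xi_i=0$ if no $i$-th lens is grown. Then $E[e^{\xi_i/2}\mid\text{past}]\le2$. With $n=j-1$, Markov's inequality gives
$$P\Big(\sum_{i\le n}\xi_i>8(n+\lambda)\Big)\le2^ne^{-4(n+\lambda)}\le N^{-4}.$$
Suppose that neither bad event occurs and that $v_n$ is reached. Hölder's inequality gives
$$\sum_{i\le n}\tau_i\le n^{1/3}\big(32(n+\lambda)/\Delta\big)^{2/3}\le g(n).$$
So $m_j\ge j-g(j-1)$, which in the original units is at least $\ell_j\ge d$. The path therefore has at most $j$ links. A union bound over the beacons completes the proof. ■

*Lemma 3.3 (Error at One Scale):* Let $J_0=\lfloor\theta R/(16r)\rfloor$. For every integer $1\le J\le J_0$ and every $0<\eta\le r$,
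$$P\big(G\cap\{|\hat x-x|>C(\Lambda_J+\eta)\}\big)\le208\exp(-c\mu J^2\eta/r).$$

*Proof:* Put $\rho=Jr$ and $t=\omega\rho/2$. Use polar coordinates about $x$, with angles measured from the axis of the sector in (F2). For $i\in\{-1,0,1\}$, let $p_i$ have radius $\rho$ and angle $i\alpha$. Let $Q_i$ be the set of points with radius within $\beta\rho$ of $\rho$ and angle within $\beta$ of $i\alpha$. Then
$$Q_i\subseteq B(p_i,2\beta\rho)\subseteq B(p_0,t/4),\qquad B(p_0,t)\subseteq\Omega.$$

Let $\eta'=\beta\eta/2$, and let $j$ range over the integers in $[J,(1+\beta/2)J]$. There are at least $\beta J/2$ of them. Define
$$Q_i^+=\Big\{y\in Q_i:|y-x|\in\bigcup_j(\ell_j-\eta',\ell_j]\Big\},\qquad Q_i^-=\Big\{y\in Q_i:|y-x|\in\bigcup_j(jr,jr+\eta']\Big\}.$$
By (4), the intervals in each union are disjoint and lie in $[(1-\beta)\rho,(1+\beta)\rho]$. Each of these six sets therefore has area at least $cJ^2r\eta$.

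Take also a square grid of side $t/8$. At most 202 of its cells lie in $B(p_0,t)$, and each has area at least $cJ^2r\eta$. Except with the probability stated in the lemma, all these cells and all six sets contain beacons. Assume this, and assume $G$.

*The beacons in each $Q_i$ are trusted.* An open $R$-disk that meets $B(p_0,t/2)$ contains an open disk of radius $t/4$ lying in $B(p_0,t)$. It then contains a whole cell, and hence a beacon. So every beacon $b\in Q_i$ has $\kappa(b)\ge t/4$ and $T(b)\ge4\rho$. By Lemmas 3.1 and 3.2, $\ell_{h-1}<d\le(1+\beta)\rho$. Then (4) gives $hr\le3\rho\le T(b)$.

*These beacons fix the slope.* By Lemmas 3.1 and 3.2, the training set is strictly separable. Let $\delta(y)=z_0-|x|^2+2\langle x-z,y\rangle$ be the difference between the SVM plane and the true plane. For every trusted beacon,
$$\ell_{h-1}^2-d^2\le\delta(b)\le(hr)^2-d^2.$$
If $d\in(\ell_j-\eta',\ell_j]$, then $h\le j$ and $hr-d\le\Lambda_j+\eta$. If $d\in(jr,jr+\eta']$, then $h\ge j+1$ and $d-\ell_{h-1}\le\Lambda_j+\eta$. Hence, for beacons $b\in Q_i^+$ and $b'\in Q_{i'}^-$,
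$$2\langle x-z,b-b'\rangle=\delta(b)-\delta(b')\le9\rho(2\Lambda_J+\eta).$$

The triangle $p_{-1}p_0p_1$ has width at least $\rho(1-\cos\alpha)\ge8\beta\rho$ in every direction. We can thus choose $i,i'$ so that $\langle x-z,b-b'\rangle\ge4\beta\rho|x-z|$. This gives $|x-z|\le C(\Lambda_J+\eta)$. Projection onto the square does not increase the distance to $x$. ■

We can now prove the bound that replaces (1).

***Theorem 3.4 (Localization Error):*** Assume (F1), (F2) and (3). For every $x\in\Omega$, every admissible link pattern and every choice of extra nodes, LiSVM satisfies
$$E|\hat x-x|\le C\min\left\{\Psi+\nu r\ln N,\ \ \sigma r+\frac{D^2}{kr}\right\}.\tag{6}$$

*Proof:* Fix an integer $1\le J\le J_0$, put $n=\mu J^2$, and let $t\ge1$. We apply Lemma 3.3 at a scale $J_t$.

- If $t\le n$, take $J_t=J$ and $\eta=tr/n$.
- If $t>n$, take $J_t=\min\{J_0,\lceil\sqrt{t/\mu}\,\rceil\}$ and $\eta=r<tr/n$.

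Since $\mu J_0^2\ge ck$, both cases give
$$P\big(|\hat x-x|>C(\Lambda_{J_t}+tr/n)\big)\le208e^{-ct}+q,\qquad q=208e^{-ck}+N^{-2}.$$

For the first expression in (6), choose $J=\min\{J_0,\lceil(s\mu)^{-1/3}\rceil\}$. By (2), $sJr\le\Psi$ and $r/n\le C\Psi$. By (4),
$$\Lambda_{J_t}\le11r\big(sJ+s\sqrt{t/\mu}+\nu\lambda\big)\le Ct(\Psi+\nu r\lambda).$$

For the second expression, choose $J=1$, so that $r/n=D^2/(kr)$. Then $\Lambda_{J_t}=\sigma r$ for $t\le\mu$, and $\Lambda_{J_t}\le J_tr\le2tr/\mu$ for $t>\mu$.

Let $U$ be the minimum in (6). We have shown that
$$P(|\hat x-x|>CtU)\le208e^{-ct}+q\qquad(t\ge1).$$
The error never exceeds $\sqrt2D$, so integration gives $E|\hat x-x|\le CU+\sqrt2Dq$. By (3), $e^{-ck}\le(r/D)e^{-ck/2}$ and $N^2\ge kD/r$. Hence $Dq\le Cr/k\le CU$. ■

### E. Lower Bounds

In this subsection $\Omega$ is the square, we move the origin to its center, and we fix an arbitrary hop-count method. We use two observations.

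- (O1) Suppose that two scenarios, with $S$ at $x$ and at $x'$, can be coupled to give the same input with probability at least $1/2$. By the triangle inequality, one of them has expected error at least $|x-x'|/4$.
- (O2) Suppose that two networks differ only in the position and links of $S$, and that $S$ has the same hop counts to the beacons in both. Then the whole input is the same. Indeed, the hop count between beacons $b,b'$ is the minimum of $h(b,S)+h(S,b')$ and their hop count without $S$.

*Lemma 3.5 (Quantization):* In the standard model with $r\le D/2$ and $x$ uniform, the expected error is at least $r/(3200k)$, for all $k\le N$.

*Proof:* Fix all nodes other than $S$. Let $\eta=r/(1200k)$ and $v=(\eta,0)$. For a finite set $Z$, let $Z^t$ be the union of the disks of radius $t$ about its points. Shrinking each Voronoi cell about its site shows that $\operatorname{area}(Z^{r+\eta})\le(1+\eta/r)^2\operatorname{area}(Z^r)$, a case of Kneser's inequality [18].

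Fix a beacon, and let $Z_j$ be the set of nodes exactly $j$ hops from it in the network without $S$. If $S$ has different hop counts to this beacon at $x$ and at $x+v$, then one of the two points lies in $\bigcup_j(Z_j^{r+\eta}\setminus Z_j^r)$.

A disk of radius $r$ splits into six sectors of diameter $r$. The nodes in one sector are pairwise linked, so they belong to at most two sets $Z_j$. Hence
$$\sum_j\operatorname{area}(Z_j^r)\le12(D+2r)^2\le48D^2.$$
The beacon thus distinguishes $x$ from $x+v$ on a set of area at most $2\cdot(3\eta/r)\cdot48D^2$. Over all beacons this totals at most $0.24D^2$.

By (O2), there is a set of $x$ of area at least $3D^2/4$ on which $x$ and $x+v$ both lie in the square and give the same input. There the two errors sum to at least $\eta$. The mean error is therefore at least $3\eta/8$. ■

*Lemma 3.6 (Irregular Links):* For some position $x$ and some admissible link pattern without extra nodes, the expected error is at least $c\sigma(r+D/\sqrt k)$.

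*Proof:* First place $S$ at either of the points $\pm(\sigma r/2,0)$, and link it to exactly the nodes in $B(0,(1-\sigma/2)r)$. Link the other pairs up to distance $r$. This pattern is admissible for both positions, so (O1) gives an error of at least $\sigma r/4$.

Next let $\rho=D/(4\sqrt k)$. Let $\Phi$ rotate each point $y$ about the origin by the angle $\frac\sigma2\max(0,1-|y|/\rho)$. This map preserves area, and both it and its inverse are $(1+\sigma/2)$-Lipschitz.

In one scenario, take $|x|=\rho/2$ and link the pairs within distance $r/(1+\sigma/2)$. In the other, apply $\Phi$ to all nodes and keep the graph. The random nodes are still independent and uniform. The links are admissible because $(1+\sigma/2)^2(1-\sigma)\le1$.

With probability at least $1-\pi/16$, no beacon is moved, and the inputs agree. The sensor has moved by $\rho\sin(\sigma/8)$, so (O1) gives an error of at least $c\sigma D/\sqrt k$. ■

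The cube-root term needs a different idea. We surround $S$ with rings of well-placed relays. A broadcast that runs ahead of the rings cannot use them and is eventually caught up. From then on it carries no trace of its starting point.

*Lemma 3.7 (Merging Broadcasts):* Assume (3), and let $a>0$ be a sufficiently small absolute constant. Consider two cases:

- (A) $\sigma\ge\nu\lambda$ and $\zeta=\sigma/10$;
- (B) $\sigma=0$, $\mu\le1/(\nu\lambda^3)$ and $\zeta=a\nu$.

Suppose that
$$\zeta^2\le\mu,\qquad\zeta\mu\le12^{-3},\qquad r/k\le\zeta D.\tag{7}$$
Then, for some position and some admissible network, the expected error is at least $r\zeta^{2/3}\mu^{-1/3}/24$. Case (A) uses no extra nodes. Case (B) uses $O(\nu N)$ extra nodes at fixed positions.

*Proof:* Put
$$L=\lfloor(\zeta\mu)^{-1/3}/6\rfloor,\qquad\eta=L\zeta r,\qquad R_j=j(1-\zeta)r-\eta.$$
By (7), we have $L\ge2$, $L\zeta\le1/6$, $Lr\le D/6$ and $\eta\ge r\zeta^{2/3}\mu^{-1/3}/12$. By (O1) and (O2), it suffices to make the positions $\pm(\eta,0)$ have the same hop counts to all beacons with probability at least $1/2$.

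*Construction.* For $1\le j\le L$, band $j$ is the annulus $R_j-\zeta r/2\le|y|\le R_j$. A node in a band is a *hub*. Link two nodes if they are within distance $(1-\sigma)r$, or if they are within distance $r$ and one of them is a hub or $S$.

Cut band $j$ into pieces whose angles lie between $\sqrt\zeta/(4j)$ and $\sqrt\zeta/(2j)$. Each piece has area at least $\zeta^{3/2}r^2/16$. We need a hub in every piece.

In case (A), $\Delta\zeta^{3/2}\ge(\lambda/10)^{3/2}$ and $N$ is large. So there are at most $N$ pieces, and each is empty with probability at most $N^{-2}$. All are occupied with probability at least $3/4$. In case (B), we put an extra node in each piece. This takes $O(L^2/\sqrt\zeta)=O(\nu N)$ nodes.

*The rings carry both broadcasts.* Suppose that every piece is occupied. A node $y$ with $R_j<|y|\le R_{j+1}$ has a hub $v$ of band $j$ within angle $\sqrt\zeta/(2j)$, and
$$|y-v|^2\le(|y|-|v|)^2+\frac{|y||v|\zeta}{4j^2}\le(1-\zeta/2)^2r^2+\frac{\zeta r^2}2\le r^2.$$
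Also, $S$ is linked to every node in $B(0,R_1)$. By induction, for either position of $S$,
$$|y|\le R_j\ \Longrightarrow\ h(S,y)\le j\qquad(1\le j\le L).\tag{8}$$

*No path stays ahead.* Call a simple path $S,v_1,\dots,v_L$ *fast* if $|v_j|>R_j$ for all $j$. A fast path contains no hub, because $|v_j|\le jr+\eta<R_{j+1}-\zeta r/2$. Moreover,
$$|v_L-v_1|>R_L-r-\eta=(L-1)r-3\eta\ge(1-6\zeta)(L-1)r.$$
In case (A) this is impossible, since each link $v_jv_{j+1}$ has length at most $(1-10\zeta)r$.

In case (B), fix at most $4/\sqrt\zeta$ unit vectors such that every direction is within angle $\sqrt\zeta$ of one of them. For one such vector $u$, the steps $w_j=v_{j+1}-v_j$ of a fast path satisfy
$$\sum_{j<L}\big(1-\langle w_j,u\rangle/r\big)\le7\zeta(L-1).$$
We also have
$$\int_{|w|\le r}e^{-(1-\langle w,u\rangle/r)/\zeta}\,dw\le r^2\int_0^\infty2\sqrt{2t}\,e^{-t/\zeta}\,dt=\sqrt{2\pi}\,\zeta^{3/2}r^2.$$
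The $v_j$ are distinct random nodes, and $|v_1|\le2r$. By the exponential Markov inequality, the expected number of such sequences, covering both positions of $S$, is at most
$$\frac4{\sqrt\zeta}\cdot4\pi\Delta\cdot\big(\sqrt{2\pi}\,e^7a^{3/2}\big)^{L-1}.$$
For small $a$, the base of the power is at most $1/e$, and $\zeta\mu\le a\lambda^{-3}$ gives $L-1\ge a^{-1/3}\lambda/12$. The expectation is then at most $16\pi a^{-1/2}N^{2-a^{-1/3}/12}\le1/4$.

In both cases, therefore, with probability at least $3/4$ all pieces are occupied and no path is fast. Assume this event.

*Distant beacons.* Let $|b|>Lr+\eta$, and take a shortest path to $b$ from one position of $S$, if there is one. It has more than $L$ links, so $|v_j|\le R_j$ for some $j\le L$. By (8), the other position also reaches $v_j$ within $j$ hops. Its hop count to $b$ is thus no larger. By symmetry, the two hop counts are equal.

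*Nearby beacons.* If $|b|\le R_1$, both hop counts are 1. If $(j-1)r+\eta<|b|\le R_j$ with $2\le j\le L$, both equal $j$, by (8) and the bound $r$ on link lengths.

Only the annuli $R_j<|b|\le jr+\eta$ with $1\le j\le L$ remain. Each has width at most $3\eta$, so their total area is at most $12\pi L^2r\eta$. They contain a beacon with probability at most $12\pi\mu\zeta L^3\le12\pi/216<1/4$. All hop counts therefore agree with probability at least $1/2$. ■

***Theorem 3.8 (Optimal Error):*** Let $\Omega$ be the square and assume (3). In each case below, the smallest worst-case expected error of a hop-count method has the stated order, and LiSVM attains it.

1. *Dense standard model.* If $\Delta^{2/3}\ge k(D/r+\ln N)$, the order is $r/k$. The worst case is over $x$, and the same order holds for uniform $x$.
2. *Irregular links.* If $\sigma\ge\Delta^{-2/3}\ln N$, the order is
$$\frac rk+\left(\frac{\sigma^2rD^2}k\right)^{1/3}+\frac{\sigma D}{\sqrt k}+\sigma r.$$
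The worst case is over $x$ and admissible links, with no extra nodes.
3. *Exact disks at finite density.* If $\sigma=0$ and $\Delta^{-4/3}\le\mu\le\Delta^{2/3}/\ln^3N$, the order is
$$\frac rk+\Delta^{-4/9}\left(\frac{rD^2}k\right)^{1/3}.$$
The worst case is over $x$ and over $O(N\Delta^{-2/3})$ extra nodes.

*Proof:* In case 1, $\nu D\le r/k$ and $\nu\lambda\le1/k$, so (6) is $O(r/k)$. Lemma 3.5 gives the lower bound.

In case 2, $s\le2\sigma$ and $\nu r\lambda\le\sigma r$. In case 3, the assumptions on $\mu$ make $\nu r\lambda$ and the last two terms of (2) no larger than its second term. In both cases the stated order is that of $\Psi$, and (6) is $O(\Psi)$.

For the lower bounds, the standard network is admissible for every $\sigma$, so Lemma 3.5 supplies the term $r/k$. In case 2, Lemma 3.6 supplies the last two terms. The remaining term has the order of $W=r\zeta^{2/3}\mu^{-1/3}$, with $\zeta$ as in Lemma 3.7. That lemma supplies it when (7) holds.

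If the first, second or third condition of (7) fails, then respectively
$$W\le\zeta D/\sqrt k,\qquad W\le12\zeta r,\qquad\text{or}\qquad W\le r/k.$$
In case 3 only the third condition can fail. In every instance, $W$ is at most a constant times a lower bound already proved. ■

## IV. Comparison with Earlier Bounds

All comparisons are in the standard model under (3).

### A. LiSVM vs. LSVM [1]

Put $p=(1-\epsilon/2)^m$. Since $1-3\epsilon/4\ge(1-\epsilon/2)^2$, formula (1) gives
$$\frac{E^u}{\sqrt2D}\ge2^{-m-1}+\frac{(1-p)(7-p)}8\ge2^{-m-1}+\frac34\big(1-e^{-m\epsilon/2}\big).$$
Treating the cases $2^{-m}\ge\sqrt\epsilon$ and $2^{-m}<\sqrt\epsilon$ separately, we get $E^u\ge cD\epsilon\ln(1/\epsilon)$ for every $m$. Even with ideal margins, Theorems 3.2 and 3.3 of [1] can therefore certify no less than order $(D/k)\ln k$.

In the dense regime, our bound $O(r/k)$ is smaller by a factor of order at least $(D/r)\ln k$. If $r/D$ is a fixed constant, the second expression in (6) and Lemma 3.5 give the optimal order $D/k$ for every $k$ and $N$ allowed by (3). In other regimes the two results cannot be compared term by term, because [1] does not estimate $\epsilon$ from the network parameters.

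Our bound needs no independence between classifications. It applies to LiSVM, which uses the model parameters, and it gives no upper bound for the original kernel classifiers.

### B. LiSVM vs. HOP-TERRAIN [4] and whole-graph reconstruction [6]

For $\sigma=0$, Theorem 3.4 implies
$$E|\hat x-x|\le C\left(\frac{r+D\Delta^{-2/3}}{k^{1/3}}+\frac{r\ln N}{\Delta^{2/3}}\right).$$
This never exceeds the order $r+D\sqrt{\ln N/\Delta}$ of [4]. It is $o(r)$ once $k$ and $\Delta$ are large enough.

For example, let $\Delta=k=\sqrt N$. The bound of [4] has order $DN^{-1/4}\sqrt{\ln N}$. The bound of [6], which uses the whole graph but no beacons, has order $DN^{-1/3}$. Ours has order $DN^{-17/36}$. The first two bound the largest error with high probability, while ours bounds the expected error at every position.

## V. Conclusion

We have replaced the conditional error theorem of LSVM with an explicit bound for a modified SVM that uses the same hop counts. Under (F1), (F2) and (3), the bound holds at borders, next to unknown holes and with irregular links. It is optimal up to constants in the three regimes of Theorem 3.8.

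Two questions remain open. In the standard model at intermediate density, with no extra nodes, our only lower bound is of order $r/k$, and it does not match (6). Also, the cube-root lower bound concerns the worst position of the sensor, so the average over positions might be smaller. We have not optimized the constants or run simulations, and we make no claim about networks of the size simulated in [1].
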